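# The Price of Symmetry in Relational Message-Passing: A Sharp Threshold for Removing Bottlenecks by Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological deep learning lifts a graph to a larger relational structure before passing messages, partly in the hope of relieving oversquashing. Unlike a rewiring, a lift must respect every symmetry of its input. We determine how much the best bounded-degree lift can achieve. Every connected bounded-degree graph on $n$ vertices has such a lift with $O(n^{1+\varepsilon})$ entities whose influence graph has conductance $\Omega(1/\log n)$. It also has one with $O(n^{2+\varepsilon})$ entities and constant conductance. Both the exponents and the threshold are optimal: on some graphs of maximum degree three, conductance $C/\log n$ already requires $n^{2-\varepsilon}$ entities, whatever the relations and their weights.

## 1 Introduction

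Message passing suffers from oversquashing when much information must cross a narrow part of a graph (Alon & Yahav, 2021). Conductance and the spectral gap are standard measures of such bottlenecks (Banerjee et al., 2022; Karhadkar et al., 2023). Two simple remedies each have a cost. A superimposed expander depends on a numbering of the vertices, so it gives up permutation equivariance. A virtual node keeps equivariance, but compresses $n$ messages into one vector.

Topological deep learning offers a third option: *lift* the graph, for instance to its clique or ring complex. Taha et al. (2025) showed that these lifts are all relational structures, and that their sensitivity is controlled by a weighted *influence graph*. They observed that lifting can widen bottlenecks, but could compare a graph with its lift only empirically. The underlying question remained open: **how far can a sparse lift remove the bottlenecks of a graph, and how large must it be?** We answer it for bounded-degree graphs, optimizing over all relational structures at once.

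**Contributions.**

- **Existence:** Every connected bounded-degree graph has a bounded-degree lift of almost linear size with conductance $\Omega(1/\log n)$. It has another of almost quadratic size that is an expander (Theorem 3.1).
- **Optimality:** The worst-case size exponent jumps from $1$ to $2$ at conductance of order $1/\log n$. The lower bound allows arbitrary entities, relations and weights (Theorem 3.3).
- **Structural:** We build the lifts from paths in the subgroup lattice of the automorphism group, and prove that short paths through large subgroups always exist (Propositions 4.3 and 4.4).

**Related Work.** Appendix A discusses the closest results and the sources of our techniques.

Section 2 defines lifts, Section 3 states the main results, and Section 4 describes the constructions. Section 5 concludes. All proofs are in Appendix B.

## 2 Lifts are Symmetric Relational Structures

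Graphs and groups are finite, and logarithms are to base $2$.

**Definition 2.1 (Influence Graph, after Taha et al., 2025).** A *relational structure* $\mathcal R$ consists of a set $\mathcal S$ of entities and relations $R_i\subseteq\mathcal S^{n_i}$. Each relation carries a *shift operator*, which assigns a nonnegative weight to each of its tuples. Let $\tilde{\mathbf A}_{\sigma,\tau}$ be the total weight of the tuples that begin with $\sigma$, each counted once for every later occurrence of $\tau$. We use the symmetrized influence graph, with weights
$$w(\sigma,\tau)=\tilde{\mathbf A}_{\sigma,\tau}+\tilde{\mathbf A}_{\tau,\sigma}\quad(\sigma\ne\tau),\qquad w(\sigma,\sigma)=0.$$
The *degree* of $\mathcal R$ is the largest number of neighbors of an entity in this graph. Writing $\operatorname{vol}U=w(U,\mathcal S)$, the *conductance* is
$$\Phi(\mathcal R)=\min_{0<\operatorname{vol}U\le\frac12\operatorname{vol}\mathcal S}\frac{w(U,\mathcal S\setminus U)}{\operatorname{vol}U}.$$
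We set $\Phi=0$ if the influence graph is disconnected.

**Definition 2.2 (Lift).** A *lift* of a graph $G$ is a relational structure with $V(G)\subseteq\mathcal S$ such that every automorphism of $G$ extends to a permutation of $\mathcal S$ preserving all relations and shift operators.

Clique and ring complexes are lifts. So is the output of any rule, local or global, that retains the vertices and commutes with relabeling them.

Conversely, choose one lift for each isomorphism class of graphs, transport it to the other members of the class, and give all new entities the same initial feature. Every relational message passing model on these lifts is then permutation equivariant on $V(G)$, for all input features.

> **Takeaway Message 1 (Axiomatic).** Designing an equivariant lifting rule amounts to building, for each graph, a relational structure to which all of its automorphisms extend.

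## 3 Oversquashing in Lifted Message-Passing

### 3.1 The Impact of Lifting

Our first result makes no assumption on the bottlenecks or symmetries of the input. We prove it in Appendix B.5.

**Theorem 3.1 (Lifts Without Bottlenecks).** *For every $D\ge3$ and $\varepsilon>0$ there are $\Delta,C,c>0$ such that every connected graph $G$ with $n\ge2$ vertices and maximum degree at most $D$ has the following lifts of degree at most $\Delta$:*

*(a) a lift with at most $Cn^{1+\varepsilon}$ entities and $\Phi\ge c/\log n$;*

*(b) a lift with at most $Cn^{2+\varepsilon}$ entities and $\Phi\ge c$.*

*Each lift consists of the edge relation of $G$ and one further symmetric binary relation, both with unit weights. The extended automorphisms form an action of $\operatorname{Aut}(G)$.*

This yields a lower bound on sensitivity, complementing the upper bounds of Taha et al. (2025).

**Corollary 3.2 (Sensitivity).** *On the lift in (a), consider the layer*
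$$h^{(t+1)}_\sigma=h^{(t)}_\sigma+\frac1{2\Delta}\sum_{\tau\sim\sigma}\big(h^{(t)}_\tau-h^{(t)}_\sigma\big).$$
*After $t=O(\log^3n)$ layers, $\partial h_u^{(t)}/\partial h_v^{(0)}=\Omega(n^{-1-\varepsilon})$ for all $u,v\in V(G)$.*

No scheme that averages its inputs can make all these derivatives larger than $1/n$.

### 3.2 The Impact of Symmetry

Without the symmetry requirement, $n$ entities would suffice for constant conductance. With it, neither the logarithm in (a) nor the exponent $2$ in (b) can be improved. The proof is in Appendix B.1.

**Theorem 3.3 (Quadratic Barrier).** *For every $\Delta\ge3$ and $\varepsilon>0$ there are a constant $C$ and infinitely many connected graphs $G$ of maximum degree $3$ with the following property. If $G$ has $n$ vertices, then every lift of $G$ with degree at most $\Delta$ and $\Phi\ge C/\log n$ has at least $n^{2-\varepsilon}$ entities.*

**Remark 3.4 (Simplicial Lifts Do Not Suffice).** Let $G$ be a ring of prime length $n>\Delta$. A standard character argument, recalled in Appendix B.5, shows that a lift of degree at most $\Delta$ with at most $an$ entities has $\Phi=O(n^{-1/(a\Delta)})$. A simplicial complex on $V(G)$ whose boundary relation has degree at most $\Delta$ contains at most $2^\Delta n$ simplices. Every such lift therefore keeps a polynomially small conductance.

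> **Takeaway Message 2 (Theoretical).** At almost linear cost, lifting reduces every bottleneck to a logarithmic one. Removing the logarithm can require almost as many entities as there are pairs of vertices.

## 4 Lifting Constructions for Relational Structures

Let $G$ be as in Theorem 3.1 and let $\Gamma=\operatorname{Aut}(G)$. Write $\Gamma_v$ for the stabilizer of $v$, and put $m_v=[\Gamma:\Gamma_v]\le n$. Fix $0<\eta<1/20$. Implied constants depend only on $D$ and $\eta$. We assume that $n$ is large in terms of these, since otherwise $G$ itself is a suitable lift.

An entity with stabilizer $K$ comes with an orbit of $[\Gamma:K]$ entities, so we want large stabilizers. Bounded degree forces the stabilizers of adjacent entities to share a subgroup of bounded index. We must therefore move through large subgroups in small steps.

**Definition 4.1 (Route).** A group is *$B$-bounded* if all its composition factors have order at most $B$. Given $B$, a *route* is a sequence of $B$-bounded subgroups of $\Gamma$ in which, of any two consecutive terms, one contains the other. Its *height* is the largest index in $\Gamma$ of a term. Its *length* is the sum of the logarithms of the indices between consecutive terms.

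Being $B$-bounded passes to subgroups, quotients and extensions. Each $\Gamma_v$ is $b$-bounded for $b=D!$, because the pointwise stabilizers of the balls around $v$ form a normal series whose factors embed in powers of $\operatorname{Sym}(D)$.

**Lemma 4.2 (Refinement).** *There is $\Delta_0=\Delta_0(B,\eta)$ with the following property. The ends of any route of height $W$ and length $L$ are joined by a route of height at most $W^{1+\eta}$ with at most $4L$ steps, each of index at most $\Delta_0$.*

The next two statements hold for a suitable $B=B(D,\eta)$. They lead to parts (b) and (a) of Theorem 3.1, respectively.

**Proposition 4.3 (Routes to a Normal Subgroup).** *There is a $B$-bounded normal subgroup $N$ of $\Gamma$ with $[\Gamma:\Gamma_v\cap N]\le m_v^{2+13\eta}$ for every $v$.*

**Proposition 4.4 (Low Routes).** *There are a subgroup $K$ and $O(1)$ further subgroups, called hubs, for which the following routes of length $O(\log n)$ exist:*

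1. *from each $\Gamma_v$ to a conjugate of a hub, with height at most $m_vn^{13\eta}$;*
2. *from each hub, and from each conjugate of $K$, to $K$, with height at most $n^{1+13\eta}$.*

We prove these three statements in Appendices B.2–B.4. The lift is then assembled as follows.

**Algorithm 1 (Relational Lifting; details in Appendix B.5).**

1. Refine the routes into steps of bounded index.
2. Replace each subgroup $H$ on a route by a layer of copies of $\Gamma/H$, and link consecutive layers. The first layers are the vertex orbits of $G$.
3. Attach the last layers to a well-connected core over $\Gamma/K$ or $\Gamma/N$.
4. Add all new edges to $G$ as one new relation.

> **Takeaway Message 3 (Structural).** Cosets of subgroups of the automorphism group supply the entities that achieve the optimal exponents.

## 5 Discussion and Conclusions

Whether lifting can mitigate oversquashing is part of the research program of Papamarkou et al. (2024) and Taha et al. (2025). For conductance on bounded-degree inputs, our results give the worst-case answer up to an arbitrarily small error in the size exponent.

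Theorem 3.1 is an existence result. It uses the classification of finite simple groups, its constants are large, and we make no claim about running time or trained accuracy. Theorem 3.3 concerns exact symmetry and structures that do not depend on the features. Random rewirings that are equivariant only in distribution fall outside its scope.

Two questions remain. Can the lifts be computed in time almost linear in their size? Can $n^{1+\varepsilon}$ be replaced by $n\operatorname{polylog}n$ if conductance $1/\operatorname{polylog}n$ is allowed?

# Appendix

## A Related Work

**Graph Lifting.** Bodnar et al. (2021) require lifting maps to preserve isomorphism, which motivates Definition 2.2. Taha et al. (2025) bound sensitivity on a given lift, whereas we optimize over lifts. Franco et al. (2026) learn liftings and leave a formal analysis of their effect on oversquashing as future work.

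**Expander Rewiring.** Deac et al. (2022), Mishra et al. (2026) and Attali & El Jouhri (2026) pass messages along auxiliary expanders. These are not required to admit the automorphisms of the input.

**Expanders with Prescribed Symmetry.** The closest results concern free actions. Alon & Roichman (1994) show that $O(\log|\Gamma|)$ random generators give an expanding Cayley graph. Agarwal et al. (2013) obtain upper and lower bounds on the order of an abelian group acting freely on an expander. Free actions cannot give Theorem 3.1, since $|\Gamma|$ is exponential in $n$ already for binary trees. We know of no earlier polynomial upper bound for general bounded-degree graphs, and of no earlier lower bound with exponent above $1$.

**Techniques.** The composition factors of vertex stabilizers are central to Luks (1982). Our widening layers are modeled on fat-trees (Leiserson, 1985). The core combines the Landau & Russell (2004) proof of the Alon–Roichman theorem with a replacement product (see Reingold et al., 2002). Using Schreier generators along a normal series follows Babai & Seress (1992).

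## B Proofs

We use Isaacs (2008) for standard group theory, and Malle & Testerman (2011) for groups of Lie type.

### B.1 Proof of Theorem 3.3

Let $S=\mathrm{SL}_m(2)$, where $m\ge3$ is so large that $2/(m+1)<\varepsilon/2$ and some prime $\ell>\Delta$ divides $|S|$. The group $S$ is simple. Let $P$ be a Sylow $2$-subgroup and put $\Omega=S/P$. Since $|P|=2^{m(m-1)/2}$ and $|\Omega|\le2^{m(m+1)/2}$,
$$|S|\ge|\Omega|^{2-2/(m+1)}.$$

**The graphs.** We first build an auxiliary graph $Y$. Choose a chain $P=P_0>\dots>P_u=1$ with steps of index $2$, and generators $s_1,\dots,s_t$ of $S$.

- Take the cosets $gP_i$ as vertices, and join $gP_i$ to $gP_{i+1}$.
- Attach a path $(g,1),\dots,(g,2t)$ by its first vertex to each $g\in S/P_u=S$. Join $(g,2i-1)$ to $(gs_i,2i)$.
- Attach a pendant vertex to each coset of $P_0$, and identify the set of these vertices with $\Omega$.

Then $Y$ is connected, has maximum degree $3$, and carries an action of $S$.

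For $k\ge1$, let $G$ have $k$ disjoint parts. The $i$-th part is $\Omega^{i-1}\times V(Y)\times\Omega^{k-i}$, with the edges of $Y$ in coordinate $i$. Join the copies of each $\omega\in\Omega^k$ in consecutive parts. The graph $G$ is connected, has maximum degree $3$, and $S^k$ acts on it faithfully. It has $n=k|V(Y)||\Omega|^{k-1}$ vertices, so $|S|^k\ge n^{2-\varepsilon/2}$ for large $k$.

**Stabilizers.** Consider a lift of degree at most $\Delta$ with $\Phi>0$. Let $\tilde\Gamma$ be the group of its automorphisms that extend elements of $S^k$. It maps onto $S^k$. Let $H_\sigma\le S^k$ be the image of the stabilizer of the entity $\sigma$. By the orbit–stabilizer theorem,
$$|\mathcal S|\ge[S^k:H_\sigma],\qquad [H_\sigma:H_\sigma\cap H_\tau]\le\Delta\quad\text{for }\sigma\sim\tau.$$
If $\sigma$ is a copy of a point of $\Omega^k$, then $H_\sigma$ is a $2$-group. By connectivity, $\ell$ divides no $|H_\sigma|$.

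For $H\le S^k$, define
$$A_i(H)=\{h_i:h\in H,\ h_1=\dots=h_{i-1}=1\}\le S.$$
These subgroups are monotone in $H$, and $|H|=\prod_i|A_i(H)|$. Passing to a subgroup of index at most $\Delta$ therefore changes at most $\log\Delta$ of them. Hence, for $\sigma\sim\tau$, we have $A_i(H_\sigma)\ne A_i(H_\tau)$ for at most $2\log\Delta$ values of $i$.

**Cuts.** For $1\ne A\le S$, let $U_{i,A}=\{\sigma:A_i(H_\sigma)=A\}$. If this set is nonempty, then $\ell\nmid|A|$, so $A\ne S$ and $A$ is not normal. Since $A_i(gHg^{-1})=g_iA_i(H)g_i^{-1}$, some element of $\tilde\Gamma$ moves $U_{i,A}$ to a disjoint set. Thus $U_{i,A}$ has at most half the total volume, and
$$\Phi\sum_{i,\,A\ne1}\operatorname{vol}U_{i,A}\le\sum_{i,\,A\ne1}w(U_{i,A},\mathcal S\setminus U_{i,A})\le2\log\Delta\cdot\operatorname{vol}\mathcal S.$$
So some $\sigma$ has at most $2\log\Delta/\Phi$ nontrivial groups $A_i(H_\sigma)$. It follows that
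$$|\mathcal S|\ge|S|^{\,k-2\log\Delta/\Phi}.$$
If $\Phi\ge C/\log n$ with $C=4\log\Delta\log|S|/\varepsilon$, this is at least $n^{2-\varepsilon}$. ∎

### B.2 Proof of Lemma 4.2

In this subsection constants may depend on $B$. Let $a_{(B)}$ be the largest divisor of $a$ with no prime factor above $B$. For every prime $p$,
$$(k!)_{(B)}\le2^{Bk},\qquad(p^a-1)_{(B)}\le p^{2B^2}a_{(B)}.\tag{1}$$
The first bound follows from Legendre's formula. For the second, let $\ell\ne p$ be prime. By lifting the exponent, the $\ell$-part of $p^{2(\ell-1)a}-1$ equals that of $(p^{2(\ell-1)}-1)a$. Multiply over $\ell\le B$.

**Lemma B.1.** *A $B$-bounded transitive group of degree $k$ has order at most $C_1^k$, where $C_1=C_1(B)$. It has a normal subgroup of index at most $2^{\eta k}$ whose orbits have size at most $r=r(B,\eta)$.*

*Proof.* A $B$-bounded primitive group of degree $s$ has order at most $s^c$, where $c=c(B)$ (Babai et al., 1982). Take a maximal chain of block systems, with block sizes $1=s_0<\dots<s_t=k$. The stabilizer of a block acts primitively on the blocks of the preceding system inside it. So the logarithm of the order of the group induced on the blocks of size $s_j$ is at most
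$$ck\sum_{i>j}\frac{\log s_i}{s_i}.$$
As $s_{i+1}\ge2s_i$, the sum is bounded, and it tends to zero as $s_{j+1}\to\infty$. Taking $j=0$ proves the first claim. For the second, take the kernel of the action on the last system with $s_j\le r$. ∎

**Lemma B.2.** *Let $V=\mathbb F_p^d$, and let $K\le\mathrm{GL}(V)$ be $B$-bounded and completely reducible. Then:*

1. *$|K|\le C_0^d|V|$, where $C_0=C_0(B)$;*
2. *there is $K'\trianglelefteq K$ of index at most $|V|^\eta$ such that $V$ is a direct sum of $K'$-invariant subspaces of dimension at most $d_0=d_0(B,\eta)$.*

*Proof.* Both claims pass to direct sums, so assume $V$ is irreducible. Take a system of imprimitivity $V=V_1\oplus\dots\oplus V_k$ with $k\ge1$ maximal, and put $a=\dim V_1$. The stabilizer of $V_1$ induces a primitive irreducible group $L$ on it. By Lemma B.1, $|K|\le(C_1|L|)^k$.

We bound $|L|$ by the usual analysis of primitive linear groups. By Clifford's theorem, every normal subgroup of $L$ acts homogeneously. A maximal abelian normal subgroup $Z$ therefore spans a field $\mathbb E$, and is cyclic of order dividing $p^a-1$. Its centralizer $Y$ has index at most $a$ in $L$. Every abelian characteristic subgroup of $Y$ lies in $Z$.

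The Fitting subgroup $F$ of $Y$ thus has center $Z$. It has class at most $2$, since otherwise the second-to-last nontrivial term of its lower central series would be abelian and noncentral. Representatives of the cosets of $Z$ in $F$ are eigenvectors, with distinct characters, for the conjugation action of $F$ on $\operatorname{End}_{\mathbb E}(V_1)$. Hence $|F/Z|\le a^2$.

The product of the components of $Y$ acts homogeneously. It therefore has a faithful absolutely irreducible module of dimension at most $a$. This module is a tensor product with a factor of dimension at least $2$ for each component, so there are at most $\log a$ components. Consequently the generalized Fitting subgroup $F^*$ of $Y$ satisfies $|F^*/Z|\le e:=a^{2+\log B}$.

We have $C_Y(F^*)=Z(F^*)=Z$, so $Y/Z$ acts faithfully on $F^*$ and fixes $Z$ pointwise. Its image in $\operatorname{Aut}(F^*/Z)$ has order at most $e^{\log e}$. The kernel embeds in $\operatorname{Hom}(F^*/Z,Z)$, which has order at most $e$ because $Z$ is cyclic. Altogether,
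$$|L|\le|Z|\,2^{O(\log^2a)}.$$
As $|Z|<p^a$, claim 1 follows.

By (1), also $|Z|\le p^{2B^2}a$. If $a$ exceeds a constant depending on $B$ and $\eta$, then $C_1|L|\le p^{\eta a}$, and we take $K'=1$. Otherwise, apply the second part of Lemma B.1 to the action on $\{V_1,\dots,V_k\}$. ∎

*Proof of Lemma 4.2.* We claim that if $H$ is $B$-bounded and $K\le H$ has index $m$, there is a chain $H=H_0>\dots>H_t$ with
$$[H_i:H_{i+1}]\le\Delta_0,\qquad H_t\le K,\qquad[H:H_t]\le m^{1+\eta}.$$
Given the claim, replace a step between $H$ and $K$ by
$$H_0,\ \dots,\ H_t=K\cap H_t,\ K\cap H_{t-1},\ \dots,\ K\cap H_0=K.$$
This has at most $2t\le4\log m$ steps and height at most $[\Gamma:K]^{1+\eta}$, which proves the lemma.

If $K<M<H$, then chains for $(H,M)$ and $(M,K)$ combine: intersect the second with the last term of the first. We may therefore assume that $K$ is maximal. After factoring out its core, $H$ is primitive of degree $m$. Let $M$ be a minimal normal subgroup, so that $H=KM$.

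We find $H'\trianglelefteq H$ containing $M$, of index at most $m^\eta$, such that $M=M_1\times\dots\times M_s$ with each $M_i$ normal in $H'$ and of bounded order.

- If $M$ is abelian, it is an irreducible $K$-module of order $m$ and characteristic at most $B$. Take $H'=K'M$ with $K'$ from Lemma B.2.
- Otherwise $M=T^k$ with $T$ nonabelian simple, $|T|\le B$, and $K$ transitive on the factors. Either all projections of $K\cap M$ are proper, or $K\cap M$ is a product of diagonal subgroups, each involving at least two factors. In both cases $m=[M:K\cap M]\ge2^k$. Apply Lemma B.1 to the action of $H$ on the factors.

Descend from $H$ to $H'$ along a composition series of $H/H'$. Then continue through the groups $(K\cap H')M_1\cdots M_i$ for $i=s,\dots,0$. All steps have bounded index, and the last term has index $m[H:H']\le m^{1+\eta}$. ∎

### B.3 Proof of Proposition 4.3

Recall that $b=D!$. We first describe the $b$-bounded subgroups of large simple groups.

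**Lemma B.3.** *There are constants $B_0,r_0$ such that every nonabelian simple group $T$ with $|T|>B_0$ satisfies $|\operatorname{Out}T|\le|T|^\eta$ and has a family $\mathcal M(T)$ of $b$-bounded subgroups with the following properties.*

1. *The family is a union of $O(1)$ conjugacy classes, and its members have order at most $|T|^{1/2}$.*
2. *Every $b$-bounded $H\le T$ satisfies $[H:H\cap M]\le|T|^\eta$ for some $M\in\mathcal M(T)$.*
3. *Unless $T$ is of Lie type and rank at most $r_0$, any $M,M'\in\mathcal M(T)$ are joined by a route of length at most $\log|T|$ through $b$-bounded subgroups of order at least $|M||T|^{-\eta}$.*

*Proof.* We use the classification, which gives $|\operatorname{Out}T|=O(\log|T|)$. For alternating groups, (1) allows $\mathcal M=\{1\}$.

Let $T$ be of Lie type over $\mathbb F_q$, where $q=p^f$ and the underlying algebraic group has rank $r$. Then $\log|T|=\Omega(r^2\log q)$, and $T$ is a section of $\mathrm{GL}_d(q)$ with $d=O(r)$. By (1), the part of $|T|_{(b)}$ prime to $p$ is at most $(2^bfp^{2b^2})^d$. This is at most $|T|^\eta$ when $rf>r_0$, for a suitable $r_0$.

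*Case $rf>r_0$.* If $p>b$, take $\mathcal M=\{1\}$. If $p\le b$, take the Sylow $p$-subgroups. Their order is the degree of the Steinberg character, hence at most $|T|^{1/2}$. They correspond to the chambers of the building of $T$. For large $r$, the subgroups of adjacent chambers intersect in index at most $q^3\le|T|^\eta$. Along a minimal gallery, the product of these indices is at most the order of a Sylow $p$-subgroup. This proves property 3.

*Case $rf\le r_0$.* For large $B_0$ we have $p>b$. Write $T=\mathbf G^F/Z(\mathbf G^F)$ with $\mathbf G$ simply connected. The preimage of a $b$-bounded subgroup is a linear group of bounded dimension and of order prime to $p$. By Jordan's theorem it has an abelian subgroup of bounded index.

An abelian group of semisimple elements of $\mathbf G^F$ normalizes an $F$-stable maximal torus $\mathbf S$ (Springer & Steinberg, 1970, II.5.16). The Weyl group has bounded order, so a subgroup of bounded index lies in $\mathbf S^F$. For the same reason these tori form $O(1)$ classes under $\mathbf G^F$.

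Let $\mathcal M$ consist of the largest $b$-bounded subgroup of the image of each $\mathbf S^F$ in $T$. Property 2 holds for large $B_0$. By the Chermak–Delgado theorem, a group with an abelian subgroup of index $j$ has a normal abelian subgroup of index at most $j^2$. So abelian subgroups of $T$ have order at most $|T|^{1/2}$, giving property 1. ∎

**Two normal subgroups.** Fix
$$B\ge\max\{B_0,\ b,\ 2^{b/\eta},\ C_0(b)^{1/\eta}\},$$
and let $\pi$ be the set of primes up to $B$. In a chief series of $\Gamma$, call a factor *large* if its composition factors have order above $B$. Let $x$ be the product of the orders of the large nonabelian factors, and $y$ that of the large abelian factors.

Let $Q$ consist of the elements that induce inner automorphisms on every large nonabelian factor. Let $J\le Q$ consist of those that centralize every such factor. Both subgroups are normal in $\Gamma$.

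Every composition factor of $J$ has order at most $B$ or has prime order. Hence $J$ is $\pi$-separable, and its $\pi$-subgroups are $B$-bounded.

The image of $Q$ in $\operatorname{Inn}X\cong X$, for a large nonabelian factor $X$, is $\Gamma$-invariant. It is thus trivial or all of $X$. So $Q/J$ is a subdirect product of nonabelian simple groups, and
$$Q/J=T_1\times\dots\times T_s,\qquad T_j\text{ simple},\quad|T_j|>B,\quad|Q/J|\le x.$$

*Proof of Proposition 4.3.* Put $H=\Gamma_v$ and $m=m_v$. By Lemma B.3, the section of $H$ in a large nonabelian factor $X$ has order at most $|X|^{1/2+\eta}$. Its section in a large abelian factor is trivial. Therefore
$$m\ge x^{1/2-\eta}y,\qquad\text{and so}\quad x\le m^3,\quad y\le m.\tag{2}$$
Since $\operatorname{Out}(T^k)=\operatorname{Out}(T)\wr\operatorname{Sym}(k)$, Lemma B.3 and (1) give
$$[H:H\cap Q]\le x^{2\eta},\qquad[H\cap Q:H\cap J]\le x^{1/2+\eta}.\tag{3}$$

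Let $E\le J$ be the common centralizer of all large factors. For a prime $p>B$, it centralizes every chief factor of order divisible by $p$, so it has a normal $p$-complement (Doerk & Hawkes, 1992, A.13.8). The intersection $N$ of these complements is a normal Hall $\pi$-subgroup of $E$. It is normal in $\Gamma$, is $B$-bounded, and contains $H\cap E$.

The group $H$ acts coprimely on each large abelian factor. Maschke's theorem and Lemma B.2(1) give $[H\cap J:H\cap E]\le y^{1+\eta}$. With (2) and (3),
$$[H:H\cap N]\le x^{1/2+3\eta}y^{1+\eta}\le m\,x^{4\eta}y^\eta\le m^{1+13\eta}.\qquad∎$$

### B.4 Proof of Proposition 4.4

Keep the notation of Appendix B.3 and put $W=n^{1+13\eta}$. Call a route *short* if it has height at most $W$ and length $O(\log n)$. We first find short routes modulo $J$, and then work down through $J$.

**Step 1: Hall preimages.** In a $\pi$-separable group, Hall $\pi$-subgroups exist and are conjugate, and every $\pi$-subgroup lies in one. If $A\le Q/J$ is $b$-bounded, its preimage in $Q$ is $\pi$-separable. Call the Hall $\pi$-subgroups of this preimage the *Hall preimages* of $A$.

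They are $B$-bounded, map onto $A$, and are conjugate under $J$. Their index in $\Gamma$ is
$$\iota(A)=\frac{|\Gamma|}{|A|\,|J|_{(B)}}.$$
If $A\le A'$, each Hall preimage of $A$ lies in one of $A'$, and each Hall preimage of $A'$ contains one of $A$. So a route of $b$-bounded subgroups of $Q/J$ gives a route in $\Gamma$ starting at any Hall preimage of its first term. The length is unchanged, and the height is the maximum of $\iota$ along the route.

Let $A_v$ be the product of the projections of $\Gamma_v\cap Q$ to the factors $T_j$. Then $A_{gv}=gA_vg^{-1}$ for $g\in\Gamma$. Choose a Hall preimage $K_v$ of $A_v$ containing $\Gamma_v\cap Q$. By (2) and (3), the route $\Gamma_v,\ \Gamma_v\cap Q,\ K_v$ has height at most $m_vn^{6\eta}$. For an edge $vw$, the subgroup $\Gamma_v\cap\Gamma_w\cap Q$ shows that $\iota(A_v\cap A_w)\le Dn^{1+6\eta}$.

By Lemma B.3, choose $M_v=\prod_jM_{v,j}$ with $M_{v,j}\in\mathcal M(T_j)$ and $[A_v:A_v\cap M_v]\le x^\eta\le n^{3\eta}$. Then $\iota\le m_vn^{9\eta}$ along the route $A_v,\ A_v\cap M_v,\ M_v$. Since $Dn^{1+12\eta}\le W$, we also have
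$$\iota(M_v\cap M_w)\le W\quad(vw\in E(G)),\qquad\iota(gM_vg^{-1}\cap M_{gv})\le W\quad(g\in Q).\tag{4}$$

**Step 2: The simple factors.** Call $j$ *rigid* if $|T_j|>n^\eta$ and $T_j$ is of Lie type and rank at most $r_0$. There are at most $3/\eta$ rigid indices. Let $T_*$ be the product of the rigid factors.

For every other $j$, fix a member $M_j^*\in\mathcal M(T_j)$ of largest order. Replace the coordinates $M_{v,j}$ by $M_j^*$, one at a time. If $|T_j|\le n^\eta$, pass through the trivial subgroup of $T_j$. Otherwise use Lemma B.3(3).

Each replacement has length $O(\log|T_j|)$. It raises $\iota$ temporarily by a factor of at most $n^{3\eta}$, and ends with $\iota$ no larger than before. We obtain a route from $M_v$ to a subgroup $M'_v$, of length $O(\log n)$, along which $\iota\le m_vn^{12\eta}$. The inequalities (4) remain true for the $M'_v$ whenever $g$ maps into $T_*$.

Let $\mathcal Y$ be the graph whose vertices are the $T_*$-conjugates of all the $M'_v$, with two adjacent when their intersection has $\iota\le W$. By (4) and the connectivity of $G$, the graph $\mathcal Y$ is connected. By Lemma B.3(1), $T_*$ has $t=O(1)$ orbits on it. Choose a representative of each orbit, and one Hall preimage of each representative. These are the hubs, and part 1 of the proposition follows.

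We claim that $\mathcal Y$ has bounded diameter. Fix a vertex $M=\prod_jM_j$. Every vertex is within distance $t$ of the orbit of $M$. By connectivity, the symmetric set
$$\Sigma=\{g\in T_*:\operatorname{dist}(M,gMg^{-1})\le2t+1\}$$
generates $T_*$.

For each rigid $j$, the set $\Sigma\cap T_j$ has at least $n^\eta\ge|T_j|^{\eta/3}$ elements. Indeed, it contains $M_j$. If $|M_j|<n^\eta$, it contains all of $T_j$, because $\iota(M)\le n^{1+9\eta}$.

We use the product theorem of Pyber & Szabó (2016) and Breuillard et al. (2011). It states that a generating set $X$ of a simple group $T$ of Lie type and bounded rank satisfies $X^3=T$ or $|X^3|\ge c|X|^{1+c}$, for some $c>0$ depending only on the rank.

Applied repeatedly to the projection of $\Sigma$, it shows that $\Sigma^{O(1)}$ projects onto $T_j$. Hence $\Sigma^{O(1)}$ contains all $T_j$-conjugates of $\Sigma\cap T_j$. Their union generates $T_j$, so the same theorem gives $T_j\subseteq\Sigma^{O(1)}$. Thus $T_*=\Sigma^{O(1)}$, proving the claim.

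Fix a vertex $o$ of $G$ and put $K=K_o$. Each edge of $\mathcal Y$ gives a route of length at most $2\log W$. We have therefore shown:

$(*)$ *For every $v$, each Hall preimage of $A_v$ has a short route to a $J$-conjugate of $K$.*

In particular, every $\Gamma_v$ and every hub has a short route to a conjugate of $K$. It remains to join the conjugates of $K$ to one another.

**Step 3: The chief factors inside $J$.** Let $\|g\|\in[0,\infty]$ be the least length of a route of height at most $W$ from $K$ to $gKg^{-1}$. Conjugating and concatenating routes gives $\|g^{-1}\|=\|g\|$ and $\|gh\|\le\|g\|+\|h\|$.

The elements with $\|g\|=O(\log n)$ generate $\Gamma$. To see this, take a path $o=v_0,\dots,v_k=go$ in $G$. Each $\Gamma_{v_i}$ has a short route to some $g_iKg_i^{-1}$, where we may take $g_0=1$ and $g_k=g$. Stabilizers of adjacent vertices are joined by a short route through their intersection. So $\|g_i^{-1}g_{i+1}\|=O(\log n)$.

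Let $J=J_0>\dots>J_u=1$ be part of a chief series of $\Gamma$. Let $L_i$ be the least number such that every coset of $J_i$ in $\Gamma$ contains an element with $\|g\|\le L_i$. Since $gKg^{-1}$ is a Hall preimage of $A_{go}$, statement $(*)$ gives $L_0=O(\log n)$. We must show that $L_u=O(\log n)$.

Put $V=J_i/J_{i+1}$. The group $K\cap J_i$ is a Hall $\pi$-subgroup of $J_i$. If $V$ is a $\pi$-group, then $K\cap J_i$ maps onto $V$, so $L_{i+1}=L_i$. Otherwise $V=\mathbb F_p^d$ with $p>B$. The orders of these remaining factors multiply to at most $y\le n$.

Suppose that $C_K(V)\le K'\le K$ and $V=\bigoplus_aV_a$, and put $H_a=C_{K'}(V_a)$. Suppose also that $[K:K']$ and all $[K':H_a]$ are at most $n^\eta$. We claim that
$$L_{i+1}\le L_i+2\log[K:K']+2\sum_a\log[K':H_a].\tag{5}$$
The group $H_a$ contains $K\cap J_{i+1}$, so it is a Hall $\pi$-subgroup of $H_aJ_{i+1}$. Any representative of a vector in $V_a$ normalizes $H_aJ_{i+1}$. By conjugacy of Hall subgroups (the Frattini argument), some representative $z_a$ normalizes $H_a$. Then $K',\ H_a,\ z_aK'z_a^{-1}$ is a route.

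Concatenating conjugates of these routes joins $K'$ to $zK'z^{-1}$, where $z=\prod_az_a$ represents any prescribed vector of $V$. Add the two steps between $K$ and $K'$ and between their conjugates by $z$. The height is at most $n^{1+8\eta}\le W$, which proves (5).

Let $d_0=d_0(B,\eta)$ be as in Lemma B.2. There are three cases.

- **$p^{d_0^2}\le n^\eta$.** Apply Lemma B.2(2) to the coprime action of $K$ on $V$. It gives $[K:K']\le|V|^\eta$ and $[K':H_a]\le p^{d_0^2}$. By (5), $L_{i+1}\le L_i+O(\log|V|)$.

- **$p^{d_0^2}>n^\eta$ and $[\Gamma:C_\Gamma(V)]\le n^\eta$.** Take $K'=C_K(V)$ in (5). Then $L_{i+1}\le L_i+O(\log n)$.

- **$p^{d_0^2}>n^\eta$ and $[\Gamma:C_\Gamma(V)]>n^\eta$.** By Schreier's lemma, $J_i$ is generated by elements with $\|z\|\le2L_i+O(\log n)$. One of them has nonzero image in $V$. Since $J_i$ acts trivially on $V$, every vector in the $\Gamma$-orbit $\mathcal O$ of that image has a representative with $\|z\|\le4L_i+O(\log n)$.

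  Maróti & Skresanov (2022) prove the following for a nontrivial irreducible group $H\le\mathrm{GL}_d(p)$ and a nonzero orbit $\mathcal O$. Every vector is a sum of elements of $\pm\mathcal O$, and the number of summands is bounded in terms of $d$ and $\log|V|/\log|H|$ alone. For $H=\Gamma/C_\Gamma(V)$, these two quantities are at most $d_0^2/\eta$ and $1/\eta$. Hence $L_{i+1}=O(L_i+\log n)$.

The increments from the first case sum to $O(\log n)$. The other two cases occur at most $d_0^2/\eta$ times. Therefore $L_u=O(\log n)$, which proves part 2. ∎

### B.5 Proofs of Theorem 3.1, Corollary 3.2 and Remark 3.4

For a vertex set $U$ in a graph under construction, $e(U)$ denotes the number of edges leaving $U$.

**Links.** A *layer over $H\le\Gamma$* is a set $(\Gamma/H)\times\{1,\dots,a\}$, with $\Gamma$ acting on the first factor. A layer over $gHg^{-1}$ is also a layer over $H$, through the map $z\,gHg^{-1}\mapsto zgH$.

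Let $X,X'$ be layers over $H,H'$, with second factors of sizes $a,a'$. Suppose that one subgroup contains the other with index at most $\Delta_0$, and that $|X|$ and $|X'|$ differ by a factor of at most $4$. We *link* them by the edges
$$(gH,\lceil\theta a\rceil)\sim(gH',\lceil\theta a'\rceil),\qquad g\in\Gamma,\ \theta\in(0,1].$$
The link is $\Gamma$-invariant and has degree $O(\Delta_0^2)$. For uniformly random $(g,\theta)$, each end of this edge is uniform in its layer. So if $e'$ edges of the link leave $U$, the random edge leaves $U$ with probability at most $e'/|X|$.

**Chains.** A *chain* is a sequence $X_0,\dots,X_T$ of at least two disjoint, consecutively linked layers, with $|X_t|\le2|X_s|$ for $t\le s$. Its *load* is
$$\lambda=\max_s\sum_{t\le s}\frac{|X_t|}{|X_s|}.$$
Let $e_s$ edges between $X_s$ and $X_{s+1}$ leave $U$, and put $e=\sum_se_s$. The density of $U$ in $X_t$ exceeds its density in $X_T$ by at most $\sum_{s\ge t}e_s/|X_s|$. Hence
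$$|U\cap X_0|\le2\big(|U\cap X_T|+e\big),\qquad\sum_t|U\cap X_t|\le\lambda\big(|U\cap X_T|+e\big).\tag{6}$$

Consider a route of height at most $W$ with $L$ steps of index at most $\Delta_0$, and a layer of size at most $2W$ over its first term. We extend this layer to a chain of *rate* $\gamma\in\{0,\eta\}$. First add layers over the same subgroup, doubling in size, until the size lies in $[W,2W]$. Then give the $t$-th term of the route a layer of size in $[2^{\gamma t}W,2^{\gamma t+1}W]$. Repeat a layer if only one has been produced.

- At rate $0$, the chain has load $O(L+1)$ and size $O((L+1)W)$.
- At rate $\eta$, it has load $O(1)$ and size $O(2^{\eta L}W)$.

**Lemma B.4 (Core).** *Let $W\ge2$. Suppose $K$ is joined to each of its conjugates by a route of height at most $W$ with at most $L$ steps of index at most $\Delta_0$. Then there is a bounded-degree graph with a $\Gamma$-action and $O((L+1)W\log W)$ vertices, containing a layer $Z$ over $K$ with $|Z|\ge W$. Every vertex set $U$, possibly after complementation, satisfies*
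$$|U\cap Z|=O(e(U)),\qquad|U|=O((L+1)e(U)).$$

*Proof.* For $g\in\Gamma$, let $P_g$ be the self-adjoint operator on real functions on $\Gamma/K$ with quadratic form $\mathbb E_{z\in\Gamma}f(zK)f(zgK)$. It is a contraction, and its average over $g$ is the projection onto constants.

The matrix Hoeffding inequality (Tropp, 2012) says that the average of $s$ independent centered self-adjoint contractions in dimension at most $W$ has an eigenvalue above $1/2$ with probability at most $W\exp(-s/32)$. Apply it on the functions of mean zero. We obtain $g_1,\dots,g_s$, with $s=O(\log W)$, such that every $f$ satisfies
$$\operatorname{Var}f\le\frac1s\sum_{i=1}^s\mathbb E_z\big(f(zK)-f(zg_iK)\big)^2.\tag{7}$$

Let $Z$ consist of $2s$ copies $Z_1,\dots,Z_{2s}$ of a layer over $K$ of size in $[W,2W]$. Put the same bounded-degree expander on every fiber of $Z\to\Gamma/K$. For each $i\le s$, join $Z_i$ to $Z_{s+i}$ by a chain of rate $0$ along the route from $K$ to $g_iKg_i^{-1}$. A uniformly random pair $(z,\theta)$ traces a path through this chain from the fiber over $zK$ to the fiber over $zg_iK$.

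Given $U$, let $f:\Gamma/K\to\{0,1\}$ record the majority value of $1_U$ on each fiber. Complement $U$ and $f$ if necessary so that $\mathbb Ef\le1/2$. By expansion in the fibers, $1_U$ disagrees with $f$ at $O(e(U))$ points of $Z$.

If $f(zK)\ne f(zg_iK)$, then the random path has an edge leaving $U$ or has a point of disagreement at one end. Summed over $i$, these events have probability $O(e(U)/W)$. By (7),
$$\mathbb Ef\le2\operatorname{Var}f=O\big(e(U)/(sW)\big).$$
Since $|Z|\le4sW$, we get $|U\cap Z|=O(e(U))$. The bound on $|U|$ follows from (6). ∎

*Proof of Theorem 3.1(b).* Choose a vertex $v$ in each orbit, and regard the orbit as a layer over $\Gamma_v$. By Proposition 4.3, the route $\Gamma_v,\ \Gamma_v\cap N,\ N$ has length at most $6\log n$. Its refinement has at most $24\log n$ steps and height at most $m_v^{(2+13\eta)(1+\eta)}$.

Extend each orbit along this route to a chain of rate $\eta$. Since the orbit sizes sum to $n$, these chains have total size $O(n^{2+40\eta})$.

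Apply Lemma B.4 to the normal subgroup $N$, with $L=0$ and with $W$ the total size of the last layers. Identify those layers with disjoint invariant subsets of $Z$. The chains have bounded load, so Lemma B.4 and (6) give
$$\min(|U|,|U^c|)=O(e(U)).$$
The graph has bounded degree and $O(n^{2+41\eta})$ vertices.

Take its edges as one symmetric relation and $E(G)$ as another. The group $\Gamma$ acts on the resulting structure, which is therefore a lift. Its degree is bounded, so $\Phi=\Omega(1)$. Choose $\eta\le\varepsilon/41$. ∎

*Proof of Theorem 3.1(a).* Refine the routes of Proposition 4.4, and put $W_0=n^{(1+13\eta)(1+\eta)}$. All chains now have rate $0$ and load $O(\log n)$.

Extend the orbit of each representative $v$ to a chain ending over its hub, using the height bound $(m_vn^{13\eta})^{1+\eta}$. These bounds sum to at most $W_0$. For each hub that is used, regard the union of the last layers over it as a single layer, of size at most $2W_0$. Extend this layer to a second chain ending over $K$, using the height bound $W_0$.

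There are $O(1)$ second chains. Identify their last layers with disjoint invariant subsets of $Z$ in a core for $K$, with $W=O(W_0)$ and $L=O(\log n)$.

Given $U$, complement it as in Lemma B.4, so that $|U\cap Z|=O(e(U))$. The first inequality in (6) shows that $U$ has $O(e(U))$ points in the layers where the second chains begin. The second inequality in (6), applied to every chain, now gives
$$|U|=O(e(U)\log n).$$
The graph has bounded degree and $O(W_0\log^2n)=O(n^{1+15\eta})$ vertices. Conclude as in (b). ∎

*Proof of Corollary 3.2.* The layer applies the matrix $P=I-\mathcal L/(2\Delta)$, where $\mathcal L$ is the Laplacian of the unweighted influence graph. By Cheeger's inequality, the eigenvalues of $P$ on functions of mean zero lie in $[0,1-\Phi^2/(4\Delta^2)]$. Hence $(P^t)_{uv}\ge1/(2|\mathcal S|)$ once $t\ge4\Delta^2\Phi^{-2}\ln(2|\mathcal S|)$. ∎

*Proof of Remark 3.4.* We may assume the lift is connected. Its stabilizers then have no prime divisor above $\Delta$. Some nontrivial rotation has an extension whose order is a power of the prime $n$. This extension acts freely, and so has order $n$.

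Identify $\mathcal S$ with at most $a$ copies of $\mathbb Z_n$. Each of the at most $a\Delta$ edge orbits shifts the $\mathbb Z_n$-coordinate by some $s_e$. By the pigeonhole principle, some $t\not\equiv0\pmod n$ puts every $ts_e/n$ within $O(n^{-1/(a\Delta)})$ of an integer. The function $z\mapsto\exp(2\pi itz/n)$ has weighted mean zero and Rayleigh quotient $O(n^{-2/(a\Delta)})$. Cheeger's inequality gives the claim. ∎
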